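# The Worst Case of Minimizing Envy in House Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much envy can be unavoidable when $n$ agents each receive one of $m\ge n$ houses. Suppose that every agent ranks all the houses in at most $r\ge2$ tiers of equally good houses. We determine the exact worst-case optimum for three measures. For the number of envious agents and for the maximum envy, it is $\max\{0,\,n-1-\lfloor (m-n)/(r-1)\rfloor\}$. For the total envy, it is the least number of edges spanned by $n$ vertices of the $r$-partite Turán graph on $m$ vertices. Each value is attained by agents with identical preferences, and an allocation meeting it can be found in polynomial time. When $r$ divides $m$, the total envy bound still holds if $r$ only bounds the average number of tiers, with each agent counted as having at least $rn/m$. Finally, identical preferences are the worst case for every monotone measure of envy when $r=2$, but not when $r=4$.

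## 1 Introduction

In house allocation, each of $n$ agents must be given a different house from a stock of $m\ge n$. An agent envies another if she strictly prefers the other's house to her own. Madathil, Misra and Sethia [10] study three ways to measure this: the number of envious agents, the largest number of agents envied by one agent, and the total of these numbers. The corresponding minimization problems are Optimal, Egalitarian and Utilitarian House Allocation (OHA, EHA and UHA).

Two of their observations about binary preferences are our starting point. Their kernel shows that $2n-1$ houses always suffice to remove all envy. Their experiments suggest that, with fewer houses, envy is highest when the agents have identical preferences. We therefore ask:

> *How large can the three optima be for given $n$ and $m$? Are identical preferences really the worst case?*

The answer depends on how finely the agents distinguish between houses, since spare houses are useless against a common strict ranking. We measure this by the number $r$ of *tiers*, or indifference classes, in a ranking. Binary preferences have $r=2$, and $r=m$ allows every ranking.

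A tempting argument is to replace all the agents by copies of the most demanding one. To see why this fails, consider three agents and seven houses:

$$
\begin{aligned}
a_1&:\ h_1\sim h_2\sim h_3\succ h_4\succ h_5\succ h_6\succ h_7\\
a_2&:\ h_1\succ h_2\succ h_3\sim h_4\sim h_5\succ h_6\succ h_7\\
a_3&:\ h_1\succ h_2\succ h_3\succ h_4\succ h_5\sim h_6\sim h_7
\end{aligned}
$$

Three copies of any one agent have an envy-free allocation, but the mixed instance has none. Indeed, the holder of the highest-numbered house must be indifferent among all three allocated houses, and then the holder of the middle one is envious. So disagreement can create envy. We show that, for all three measures, it never creates more than the worst identical instance with the same bound on the tiers.

### Our Contributions

Table 1 gives the exact answers. There,
$$c=\min\Big\{n,\ 1+\Big\lfloor \frac{m-n}{r-1}\Big\rfloor\Big\},$$
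and $T(n,m,r)$ is the least number of edges spanned by $n$ vertices of the *Turán graph*, the complete $r$-partite graph on $m$ vertices whose parts are as equal as possible. We write $x^+=\max\{x,0\}$.

| Measure | At most $r\ge 2$ tiers | Binary | Reference |
|---|---|---|---|
| Envious agents (OHA) | $n-c$ | $(2n-m-1)^+$ | Corollary 8 |
| Maximum envy (EHA) | $n-c$ | $(2n-m-1)^+$ | Corollary 8 |
| Total envy (UHA) | $T(n,m,r)$ | $\lceil m/2\rceil\,(n-\lceil m/2\rceil)^+$ | Theorem 9 |

*Table 1. The largest possible optimum with $n$ agents and $m$ houses. Every entry is attained by an identical instance and can be guaranteed in polynomial time.*

**Exact Bounds.** The first two rows follow from a characterization of all upper bounds on the sorted list of envy amounts that can be guaranteed with $r$ tiers (Theorem 7). In particular, envy-freeness is guaranteed exactly when $m>r(n-1)$. The allocation behind the third row also meets the best possible worst-case bound on the longest envy chain. The table remains exact for arbitrary utilities in $[0,1]$ if we ignore envy of size at most $\varepsilon\in(0,1)$ and put $r=\lceil1/\varepsilon\rceil$ (Corollary 11).

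**Unequal Numbers of Tiers.** A single agent with a strict ranking forces $r=m$. Theorem 12 avoids this by bounding the total envy through the average number of tiers. If that average is at most $r$, with each agent counted as having at least $rn/m$ tiers, and $r$ divides $m$, then the worst case is still $T(n,m,r)$.

**General Measures.** With two tiers, identical preferences are the worst case for every measure that is monotone in the envy graph (Proposition 18). With four tiers this fails for a specially constructed measure (Theorem 19). So Table 1 is not an instance of a principle that covers all monotone measures.

### Related Work

Gan, Suksompong and Voudouris [5] decide whether an envy-free allocation exists by repeatedly deleting the neighborhood of a Hall violator. Lemma 4 below is an analysis of their procedure. Aigner-Horev and Segal-Halevi [1] study envy-free matchings in bipartite graphs. Hardness results and algorithms for minimizing envy appear in [8, 10], and in the later work of Hosseini, Kumar and Roy [6] and Hosseini, Roy and Sethia [7].

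For random preferences, the number of houses needed for envy-freeness is studied in [5, 11], and Ortega et al. [13] count the agents who envy nobody under deferred acceptance. Dai et al. [2] and Teh et al. [16] give worst-case bounds on the subsidy that removes envy.

We know of two earlier cases of our bounds. One is the binary threshold $2n-1$ from [10]. The other is $m=n$, where an agent's envy is determined by the rank of her house (see, for example, [9]), and averaging suffices. Theorem 9 resembles the local density problems of extremal graph theory [4], but we use no result from that area.

### Organization of the paper

Section 3 develops a pre-processing step. We apply it to OHA and EHA in Section 4, and to UHA in Section 5.1. Section 5.2 treats the average number of tiers by a separate method. Section 6 considers general measures.

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$. An instance $\mathcal I$ has a set $A$ of $n\geq1$ agents, a set $H$ of $m\ge n$ houses, and a complete weak order on $H$ for each agent. An allocation is an injection $\Phi:A\to H$.

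**Tiers.** Agent $a$ has $r_a$ tiers, numbered from best to worst, and $\ell_a(h)$ is the number of the tier containing $h$. An instance is *$r$-tier* if $r_a\le r$ for all $a$. It is *identical* if all agents have the same order. When we specify an identical instance by its tier sizes, we allow zeros. The *top graph* joins each agent to the houses in her first tier. Whenever houses are deleted, tiers are recomputed on the remaining houses.

**Optimization Objectives.** The *envy graph* of $\Phi$ has an arc from $a$ to $a'$ when $a$ envies $a'$. The *amount of envy* of $a$ is her out-degree. As in [10], $\kappa^\#(\Phi)$ is the number of envious agents, $\kappa^\dagger(\Phi)$ is the maximum amount, and $\kappa^\star(\Phi)$ is the total amount. Their minima over all allocations are $\kappa^\#(\mathcal I)$, $\kappa^\dagger(\mathcal I)$ and $\kappa^\star(\mathcal I)$. An *envy chain* is a directed path in the envy graph.

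**Definition 1.** An allocation has *shape* $b=(b_1,\dots,b_p)$ if the agents can be partitioned into layers of sizes $b_1,\dots,b_p\ge 0$ so that each agent envies only agents in strictly earlier layers.

An allocation may have several shapes. The following is immediate.

**Observation 2.** *Under an allocation of shape $b$, an agent in layer $i$ has envy at most $b_1+\dots+b_{i-1}$, and the total envy is at most $\frac12(n^2-\sum_i b_i^2)$. Moreover, if $b_0$ agents hold first-tier houses and the allocation restricted to the others has shape $b'$, then the whole allocation has shape $(b_0,b')$.*

**Balanced Partitions.** A nonnegative vector $x$ *majorizes* $y$ if they have the same sum and, for every $j$, the $j$ largest entries of $x$ sum to at least the $j$ largest entries of $y$. We pad with zeros as needed. In this case $\sum x_i^2\ge\sum y_i^2$. The *balanced partition* of $q$ into $r$ parts consists of $r$ nonnegative integers that sum to $q$ and differ by at most one. Every vector of $r$ nonnegative integers with sum $q$ majorizes it. See [12] for both facts.

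Let $L_j(q,r)$ be the sum of its $j$ largest parts. For $j\in[r]$ put
$$\tau_j=\min\{n,L_j(m,r)\}-\min\{n,L_{j-1}(m,r)\}.$$
Thus $\tau$ records the result of choosing $n$ vertices of the Turán graph by exhausting its largest parts first. It majorizes the vector of part sizes of every other choice, so
$$T(n,m,r)=\tfrac12\Big(n^2-\sum_j\tau_j^2\Big).$$

We first dispose of the case without spare houses.

**Proposition 3 (folklore).** *Every $r$-tier instance with $m=n$ has $\kappa^\star(\mathcal I)\le T(n,n,r)$.*

*Proof.* Under a uniformly random allocation, an agent with tier sizes $y_1,\dots,y_r$ has expected envy $(n^2-\sum y_i^2)/(2n)\le T(n,n,r)/n$. ∎

When $m>n$ we must also choose which houses to leave empty, and different agents favor different choices. The matching theory that we use for this can be found in [14].

## 3 Pre-processing using Kőnig's Theorem

We would like to delete a few houses so that every agent loses a tier. This may be impossible, because some agents may have large first tiers. Instead, we let such agents keep their tiers and charge one house for each extra tier. For $r\ge1$, define the *supply*
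$$\sigma_r(\mathcal I)=|H|-\sum_{a\in A}(r_a-r)^+ .$$
The supply is at most $|H|$, with equality for $r$-tier instances. In particular, a sub-instance whose supply is at least its number of agents has enough houses for them.

**Lemma 4.** *If $\sigma_1(\mathcal I)\ge n$, then an envy-free allocation exists and can be found in polynomial time.*

*Proof.* A matching of the top graph that saturates $A$ is envy-free. If there is none, find a set $Z\subseteq A$ whose neighborhood satisfies $|N(Z)|<|Z|$, and delete $N(Z)$. Since $|N(Z)|<n\le |H|$, every agent in $Z$ had at least two tiers, and she loses at least one. Hence $\sigma_1$ does not decrease, and we may repeat. Each round deletes a house, so there are at most $m$ rounds. ∎

**Lemma 5 (Peeling lemma).** *Let $r\ge2$, let $\nu$ be the size of a maximum matching in the top graph, and let $b_0\in\{0,\dots,\nu\}$. In polynomial time, we can give first-tier houses to $b_0$ agents and discard some other houses so that the remaining agents and houses form a sub-instance $\mathcal I'$ with*
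$$\sigma_{r-1}(\mathcal I')\ge\sigma_r(\mathcal I)-\nu .$$

*Proof.* Let $M$ be a maximum matching. By Kőnig's theorem, the top graph has a vertex cover $X\cup Y$ with $X\subseteq H$, $Y\subseteq A$ and $|X|+|Y|=\nu$. Allocate along any $b_0$ edges of $M$, and let $A_0$ be the agents served. Discard the unallocated houses of $X$.

An allocated house outside $X$ goes to an agent in $Y$. So at most $|X|+|Y\cap A_0|$ houses are removed.

Let $r'_a$ be the number of tiers of a remaining agent $a$. If $a\notin Y$, her whole first tier lies in $X$. Then $r'_a\le r_a-1$, and $(r'_a-(r-1))^+\le(r_a-r)^+$. If $a\in Y$, then $(r'_a-(r-1))^+\le(r_a-r)^++1$. The agents in $A_0$ no longer contribute to the sum. The loss of supply is therefore at most $|X|+|Y\cap A_0|+|Y\setminus A_0|=\nu$. ∎

The bound on the loss does not depend on $b_0$. The matching thus behaves like a common first tier of size $\nu$, of which we may use as much as we wish.

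## 4 Optimal and Egalitarian House Allocation

We begin by deciding which shapes can be guaranteed.

**Theorem 6.** *Let $r\ge2$, and let $b=(b_1,\dots,b_p)$ be positive integers with sum $n$ and maximum $\beta$. If*
$$m\ge n+(r-1)(\beta-1),$$
*then every $r$-tier instance has an allocation of shape $b$, which can be found in polynomial time. Otherwise, some identical $r$-tier instance has none.*

*Proof.* **Sufficiency.** We prove that shape $b$ is achievable whenever $r\ge1$, all $b_i\le\beta$, and $\sigma_r(\mathcal I)\ge n+(r-1)(\beta-1)$. We use induction on $r+p$. For $r=1$, Lemma 4 gives an envy-free allocation, which has every shape.

Let $r\ge2$, and let $\nu$ be as in Lemma 5. If $\nu\ge b_1$, give first-tier houses to $b_1$ agents and remove just these agents and houses. If $p=1$, we are done. Otherwise $n$ falls by $b_1$ and $\sigma_r$ falls by at most $b_1$, so induction and Observation 2 apply.

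If $\nu<b_1$, apply Lemma 5 with $b_0=0$. As $\nu\le\beta-1$, we get $\sigma_{r-1}(\mathcal I')\ge n+(r-2)(\beta-1)$, and induction applies again.

**Necessity.** Suppose that $m\le n+(r-1)(\beta-1)-1$. Choose $i$ with $b_i=\beta$, and put $t=b_1+\dots+b_{i-1}$. The $r$ numbers
$$t+\beta-1,\quad \beta-1,\ \dots,\ \beta-1,\quad n-t-1$$
sum to at least $m$. Take an identical instance whose tier sizes are bounded by these numbers, in order.

In an allocation of shape $b$, layer $i$ lies within one tier. Earlier layers hold weakly better houses, and later layers hold weakly worse ones. If this tier is the first, it needs $t+\beta$ houses. If it is the last, it needs $n-t$. Otherwise it needs $\beta$. In each case it is too small. ∎

A *target* is a sequence of integers $0\le e_1\le\dots\le e_n$. An allocation *meets* $e$ if its $i$-th smallest amount of envy is at most $e_i$ for every $i$. The *breakpoints* of $e$ are $n$ and all $t\in\{0,\dots,n-1\}$ with $e_{t+1}\ge t$. Note that $0$ is a breakpoint.

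**Theorem 7.** *Let $r\ge2$. If consecutive breakpoints of $e$ differ by at most $c$, then every $r$-tier instance has an allocation meeting $e$, which can be found in polynomial time. Otherwise, some identical $r$-tier instance has none.*

*Proof.* Let $b$ list the differences between consecutive breakpoints. By Theorem 6, it suffices to show that an allocation of shape $b$ meets $e$, and that the converse holds in identical instances.

Given shape $b$, list the agents layer by layer. If $t$ is the last breakpoint smaller than $i$, the $i$-th agent has envy at most $t\le e_{t+1}\le e_i$. Hence the allocation meets $e$.

Conversely, take an allocation meeting $e$ in an identical instance, and list the agents from best house to worst. If positions $t$ and $t+1$ lie in different tiers, then the $(t+1)$-st smallest amount of envy is $t$, so $t$ is a breakpoint. Cutting the list at all breakpoints therefore exhibits shape $b$. ∎

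**Corollary 8.** *For $r\ge 2$, the maxima of $\kappa^\#(\mathcal I)$ and of $\kappa^\dagger(\mathcal I)$ over $r$-tier instances both equal $n-c$. Each is attained by an identical instance and can be guaranteed in polynomial time. If $2c\le n$, one allocation meets both bounds.*

*Proof.* Let $x\in[n]$. The condition $\kappa^\#\le n-x$ is the target with $x$ zeros followed by entries equal to $n$. The condition $\kappa^\dagger\le n-x$ is the constant target $n-x$. In both, the largest gap between breakpoints is $x$, so Theorem 7 applies. For the last statement, use the shape $(c,1,\dots,1,c)$. ∎

Note that $c=n$ exactly when $m>r(n-1)$. So OHA, EHA and UHA on $r$-tier instances all have kernels with at most $r(n-1)$ houses. For $r=2$ this is the bound of [10].

## 5 Utilitarian House Allocation

A shape fixed in advance can only have layers of size at most $c$. For total envy we need layers of size about $m/r$, so we let the instance determine the shape.

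### 5.1 An Exact Bound for UHA

**Theorem 9.** *Every $r$-tier instance has an allocation with a shape that majorizes $\tau$, and one can be found in polynomial time. Its total envy is at most $T(n,m,r)$, and each of its envy chains has at most $\min\{j:L_j(m,r)\ge n\}$ agents. On the identical instance with $r$ balanced tiers, no allocation improves either bound.*

*Proof.* We strengthen the first statement for the sake of induction.

**Claim 10.** *If $q$ is an integer with $\sigma_r(\mathcal I)\ge q\ge n$, there is an allocation of some shape $(b_1,\dots,b_r)$ whose $j$ largest layers contain at least $\min\{n,L_j(q,r)\}$ agents, for every $j\in[r]$.*

*Proof.* We use induction on $r$. Let $\nu$ be as in Lemma 5. If $r=1$ or $\nu=n$, there is an envy-free allocation, by Lemma 4 or directly, and it has shape $(n,0,\dots,0)$. So assume that $r\ge2$ and $\nu<n$.

Let $v$ consist of $\nu$ followed by the balanced partition of $q-\nu$ into $r-1$ parts. The $j$ largest entries of $v$ sum to at least $L_j(q,r)$.

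*Case 1: $\nu\ge q/r$.* Then $\nu\geq\lceil(q-\nu)/(r-1)\rceil$, so $\nu$ is a largest entry of $v$. Hence
$$\nu+L_{j-1}(q-\nu,r-1)\ge L_j(q,r)\qquad(j\in[r]).$$
Apply Lemma 5 with $b_0=\nu$. The remaining supply is at least $q-\nu\ge n-\nu$, so induction applies with $q-\nu$ and $r-1$. The new first layer and the $j-1$ largest other layers together have size at least
$$\nu+\min\{n-\nu,\,L_{j-1}(q-\nu,r-1)\}\ge\min\{n,L_j(q,r)\}.$$

*Case 2: $\nu<q/r$.* Then $\nu\le\lfloor(q-\nu)/(r-1)\rfloor$, so $\nu$ is a smallest entry of $v$. Hence
$$L_j(q-\nu,r-1)\ge L_j(q,r)\qquad(j\le r-1).$$
Apply Lemma 5 with $b_0=(\nu-(q-n))^+$. This leaves $\min\{n,q-\nu\}$ agents and supply at least $q-\nu$, so induction applies. For $j\le r-1$, the $j$ largest layers that it provides have total size at least
$$\min\{n,\,q-\nu,\,L_j(q-\nu,r-1)\}=\min\{n,L_j(q-\nu,r-1)\}\ge\min\{n,L_j(q,r)\}.$$
For $j=r$, the layers contain all $n$ agents. ◁

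Taking $q=m$ gives a shape $b$ that majorizes $\tau$. The construction is polynomial, since each step lowers $q$ by $\nu\geq1$. By Observation 2, the total envy is at most
$$\tfrac12\Big(n^2-\sum b_j^2\Big)\le\tfrac12\Big(n^2-\sum\tau_j^2\Big)=T(n,m,r).$$
If $L_j(m,r)\ge n$, then $j$ layers contain all the agents, and an envy chain visits each layer at most once.

Finally, consider the identical instance with balanced tiers. Two allocated houses produce one unit of envy if they lie in different tiers, and none otherwise. So the total envy is the number of edges that the allocated houses span in the Turán graph. Also, an allocation that uses $j$ tiers has $L_j(m,r)\ge n$ and contains an envy chain of $j$ agents. ∎

The bounds carry over to cardinal utilities with no assumption about ties.

**Corollary 11.** *Let $0<\varepsilon<1$ and $r=\lceil1/\varepsilon\rceil$. For utilities in $[0,1]$, count $a$ as envying $a'$ only if $u_a(\Phi(a'))>u_a(\Phi(a))+\varepsilon$. Then the worst-case optima of OHA, EHA and UHA are exactly $n-c$, $n-c$ and $T(n,m,r)$.*

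*Proof.* Partition $[0,1]$ into $r$ intervals of length $1/r\le\varepsilon$, and use them as tiers. Every envy that we count is also envy in this $r$-tier instance, which gives the upper bounds. For the lower bounds, give the tiers of the extremal instances equally spaced utilities from $1$ down to $0$. The spacing is $1/(r-1)>\varepsilon$. ∎

### 5.2 Bounds from the Average Number of Tiers

The supply charges a whole house for each extra tier and gives no credit for missing tiers. We now let the agents pool their tiers.

**Theorem 12.** *Let $r>0$ be a real number such that*
$$\frac1n\sum_{a\in A}\max\Big\{r_a,\frac{rn}{m}\Big\}\le r .$$
*Put $k=m/r$ and $j=\lfloor n/k\rfloor$. Then*
$$\kappa^\star(\mathcal I)\le\tfrac12\big(n^2-jk^2-(n-jk)^2\big).$$
*If $r$ is an integer dividing $m$, this bound equals $T(n,m,r)$ and is attained.*

For example, if $m>n$ and the plain average of the $r_a$ is $\bar r$, then the hypothesis holds with $r=\bar rm/(m-n)$. So the bound always holds with $k=(m-n)/\bar r$.

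We need two lemmas. Call an unordered pair of agents a *conflict* if at least one of them envies the other. The first lemma adapts Gale's top trading cycles [15].

**Lemma 13.** *For every allocation $\Phi$, the optimum $\kappa^\star(\mathcal I)$ is at most the number of conflicts under $\Phi$.*

*Proof.* Let $G$ be the graph of pairs who envy each other under $\Phi$. The number of conflicts is $\kappa^\star(\Phi)-|E(G)|$.

While $G$ has an edge, let each non-isolated agent point to a neighbor whose house she likes best. The pointers contain a cycle. Give each agent on it the house of the agent she points to, and delete these agents from $G$. We never add edges to $G$, and the agents still in $G$ hold their original houses.

The set of allocated houses does not change, so agents off the cycle keep their amounts of envy. An agent on the cycle used to prefer the houses of all her current neighbors to her own. She now has a better house and prefers none of those to it. Her envy thus falls by at least her current degree. Summing over the rounds, the total envy falls by at least the original $|E(G)|$. ∎

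A *fractional allocation* is a matrix $x\ge0$ with $\sum_hx_{ah}=1$ for each agent and $\sum_ax_{ah}\le1$ for each house. Every fractional allocation is a convex combination of allocations.

**Lemma 14.** *Suppose that each agent $a$ has numbers $\mu_{a,1}\ge\dots\ge\mu_{a,m}\ge0$ with sum $1$. Suppose also that some fractional allocation satisfies*
$$\sum_{h:\,\ell_a(h)\le i}x_{ah}\ \ge\ \mu_{a,1}+\dots+\mu_{a,i}\qquad(a\in A,\ i\in[m-1]).\tag{1}$$
*Then $\kappa^\star(\mathcal I)\le\frac12\big(n^2-\sum_i(\sum_a\mu_{a,i})^2\big)$.*

*Proof.* Among the fractional allocations satisfying (1), let $x$ minimize $\sum_{a,h}\ell_a(h)x_{ah}$. Let $z_{a,i}\ge0$ be the slack in (1), with $z_{a,0}=z_{a,m}=0$. The mass that $a$ receives from tier $i$ is
$$y_{a,i}=\mu_{a,i}+z_{a,i}-z_{a,i-1}.$$

The supports of the agent constraints, including (1), form a laminar family. So do the supports of the house constraints. The incidence matrix of a union of two laminar families is totally unimodular [14, Theorem 41.11]. As the costs are integers, the dual has an integral optimal solution.

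Denote its variables by $\alpha_a$ for the agent equations, $\lambda_{a,i}\ge0$ for (1), and $p_h\ge0$ for the houses. We call $p_h$ the price of $h$. Put
$$\pi_{a,i}=\alpha_a-i+\sum_{i'\ge i}\lambda_{a,i'}\quad(i\in[m]),\qquad\pi_{a,0}=+\infty .$$
Dual feasibility and complementary slackness give the following.

- **(P1)** $p_h\ge\pi_{a,\ell_a(h)}$, with equality if $x_{ah}>0$.
- **(P2)** $\pi_{a,i}\ge\pi_{a,i+1}+1$ for $i\in[m-1]$, with equality if $z_{a,i}>0$.
- **(P3)** A house of positive price is fully allocated.

For arrays $f,g$ indexed by $A\times[m]$, define
$$F_g(t)=\sum_{(a,i):\,\pi_{a,i}\ge t}g_{a,i},\qquad E(f,g)=\sum_{a,i}f_{a,i}\,F_g(\pi_{a,i-1}).$$
By (P1), $F_y(t)$ is the allocated mass of the houses priced at least $t$.

Suppose that $x_{ah}>0$ and $\ell_a(h)=i$. Every house that $a$ prefers to $h$ has price at least $\pi_{a,i-1}>p_h\ge0$, so it is fully allocated. There are thus at most $F_y(\pi_{a,i-1})$ such houses. Writing $x$ as a convex combination of allocations gives $\kappa^\star(\mathcal I)\le E(y,y)$. The next two claims complete the proof.

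**Claim 15.** $E(y,y)\le E(\mu,\mu)$.

*Proof.* For an integer $t$, let $Y_t$, $Z_t$ and $W_t$ be the sums of $y_{a,i}$, $z_{a,i}$ and $\mu_{a,i+1}$, respectively, over the pairs $(a,i)$ with $\pi_{a,i}=t$. Here $\mu_{a,m+1}=0$.

By (P2), the sum of $z_{a,i-1}$ over these pairs is $Z_{t+1}$. Hence the sum of $y_{a,i}-\mu_{a,i}$ over them is $Z_t-Z_{t+1}$. Telescoping, and using $\mu_{a,i}\ge\mu_{a,i+1}$, we obtain
$$F_{y-\mu}(t)=Z_t,\qquad Y_t\ge W_t+Z_t-Z_{t+1}.$$
The first relation gives $E(\mu,y-\mu)=\sum_tW_tZ_t$. Summation by parts gives
$$E(y-\mu,y)=-\sum_{a,i}z_{a,i}\big(F_y(\pi_{a,i})-F_y(\pi_{a,i-1})\big)\le-\sum_tZ_tY_t .$$
Adding these, and noting that only finitely many $Z_t$ are nonzero, we get
$$E(y,y)-E(\mu,\mu)\le-\sum_tZ_t(Z_t-Z_{t+1})=-\tfrac12\sum_t(Z_t-Z_{t+1})^2\le0.\qquad◁$$

**Claim 16.** $2E(\mu,\mu)\le n^2-\sum_i(\sum_a\mu_{a,i})^2$.

*Proof.* Let $K_{a,i}$ be the interval $[\pi_{a,i},\pi_{a,i-1})$. Then $E(\mu,\mu)$ sums $\mu_{a,i}\mu_{a',i'}$ over the ordered pairs in which $K_{a',i'}$ lies entirely to the right of $K_{a,i}$. Consequently
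$$n^2-2E(\mu,\mu)=\sum_{a,a'}\ \sum_{i,i':\,K_{a,i}\cap K_{a',i'}\ne\emptyset}\mu_{a,i}\,\mu_{a',i'} .$$
Fix $a$ and $a'$, possibly equal. For each $l\in[m]$, the point $\max\{\pi_{a,l},\pi_{a',l}\}$ lies in $K_{a,i}\cap K_{a',i'}$ for some $i,i'$ with $\max\{i,i'\}=l$. This pair contributes at least $\mu_{a,l}\mu_{a',l}$, and different values of $l$ give different pairs. Summing over $l$, $a$ and $a'$ proves the claim. ◁ ∎

Condition (1) can fail when the best houses are scarce. We repair this by moving those houses to the bottom of every ranking. They are chosen as in the cycle lemma of Dvoretzky and Motzkin [3], with one coordinate for each agent.

*Proof of Theorem 12.* Put $w_a=\max\{k/n,1/r_a\}$. Then $w_ar_a\ge1$, and the hypothesis says that $\sum_aw_ar_a\le m$.

For an integer vector $d$ with $0\le d_a\le r_a$, let $U(d)$ be the union, over all agents $a$, of the first $d_a$ tiers of $a$. Choose such a vector $d^*$ minimizing
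$$\Psi(d)=|U(d)|-\sum_aw_ad_a .$$
Put $D=U(d^*)$. Form an instance $\mathcal I'$ in which everyone prefers all of $H\setminus D$ to all of $D$, and keeps her original order within each of these two sets. Define $U'(d)$ in the same way for $\mathcal I'$.

**Claim 17.** *If $0\le d_a\le r_a$ for all $a$, then $|U'(d)|\ge\sum_aw_ad_a$.*

*Proof.* Put $f_a=\min\{r_a,d^*_a+d_a\}$ and $g_a=d^*_a+d_a-f_a$. Then $0\le g\le d^*\le f$, so $U(g)\subseteq D\subseteq U(f)$.

In $\mathcal I'$, a house $h\notin D$ has tier number at most $\ell_a(h)-d_a^*$ for agent $a$. A house $h\in D$ has tier number at most $r_a-d_a^*+\ell_a(h)$. Thus $U'(d)$ contains the disjoint sets $U(f)\setminus D$ and $U(g)$, and
$$|U'(d)|-\sum_aw_ad_a\ \ge\ \Psi(f)+\Psi(g)-\Psi(d^*).$$
If $g=0$, then $\Psi(g)=0$ and $\Psi(f)\ge\Psi(d^*)$. Otherwise $f_a=r_a$ for some $a$. Then $U(f)=H$, so $\Psi(f)\ge0$, while $\Psi(g)\ge\Psi(d^*)$. In both cases the right side is nonnegative. ◁

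Set $\mu_{a,i}=\min\{1,iw_a\}-\min\{1,(i-1)w_a\}$. These numbers are nonincreasing in $i$, are at most $w_a$, sum to $1$, and vanish for $i>r_a$.

For each $i\le r_a$, let the pair $(a,i)$ demand mass $\mu_{a,i}$ from the first $i$ tiers of $a$ in $\mathcal I'$. Given any set of these pairs, let $d_a$ be the largest index that occurs with $a$, or $0$ if none does. The set demands at most $\sum_aw_ad_a$, and it can use the houses in $U'(d)$. By Claim 17 and the supply–demand form of Hall's theorem, all demands can be met using each house at most once in total. So (1) holds in $\mathcal I'$.

The numbers $k_i=\sum_a\mu_{a,i}$ sum to $n$ and satisfy $k_1+\dots+k_i\ge\min\{n,ik\}$. They therefore majorize $(k,\dots,k,n-jk)$, where $k$ occurs $j$ times. By Lemma 14, some allocation $\Phi$ has total envy at most $\frac12(n^2-jk^2-(n-jk)^2)$ in $\mathcal I'$.

Every conflict of $\Phi$ in $\mathcal I$ is a conflict in $\mathcal I'$. Indeed, if exactly one of the two houses is in $D$, its holder envies the other agent in $\mathcal I'$. Otherwise the comparisons are unchanged. Lemma 13, applied to $\mathcal I$, now gives the bound.

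If $r$ divides $m$, the nonzero entries of $\tau$ are those of $(k,\dots,k,n-jk)$, so the bound is $T(n,m,r)$. The identical instance with balanced tiers satisfies the hypothesis and attains it. ∎

## 6 General Measures of Envy

A *monotone measure* is a real function of the envy graph that is invariant under renaming agents and does not decrease when arcs are added. We ask whether identical instances are the worst case for all such measures.

Consider an identical instance with tier sizes $(m_1,\dots,m_r)$. Call an integer vector $b$ *available* if $0\le b_i\le m_i$ and $\sum b_i=n$. The envy graphs of this instance are exactly the following: take layers with an available vector $b$ of sizes, and include all arcs from later layers to earlier ones. Such a graph contains a copy of the envy graph of an allocation $\Phi$, from any instance with $n$ agents, if and only if $\Phi$ has shape $b$.

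**Proposition 18.** *For every $2$-tier instance $\mathcal I$, there is an identical $2$-tier instance with the same $n$ and $m$ whose optimum is at least that of $\mathcal I$ under every monotone measure.*

*Proof.* Take tier sizes $(\nu,m-\nu)$, with $\nu$ as in Lemma 5. Let $(b_1,b_2)$ be available. Applying Lemma 5 with $b_0=b_1$ leaves $b_2$ agents and $\sigma_1(\mathcal I')\ge m-\nu\ge b_2$. By Lemma 4 and Observation 2, $\mathcal I$ has an allocation of shape $(b_1,b_2)$. ∎

**Theorem 19.** *For $n=200$ and $m=260$, there is a monotone measure whose optimum is $0$ on every identical $4$-tier instance and $1$ on some $4$-tier instance.*

*Proof.* Number the houses from $1$ to $260$. The instance $\mathcal I$ has two kinds of agents.

- There are $197$ *regular* agents, with tiers $C_1=[1,30]$, $C_2=[31,60]$, $C_3=[61,160]$, $C_4=[161,260]$.
- There are three *special* agents, with tiers $[1,33]$, $[34,61]$, $[62,161]$, $[162,260]$.

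Let the measure be $1$ on graphs that contain a copy of some envy graph of $\mathcal I$, and $0$ on all others. It is monotone, and its optimum on $\mathcal I$ is $1$.

We first restrict the shapes that occur in $\mathcal I$. The regular agents of a layer all hold houses in one set $C_i$, and then nobody in that layer or a later one holds a house in an earlier set. In particular, a layer has at most $103$ agents.

**Claim 20.** *If the first nonempty layer has at least $34$ agents, then the allocated houses are exactly $C_3\cup C_4$, and some prefix sum of the shape lies in $[97,103]$.*

*Proof.* That layer has at least $31$ regular agents, so their houses lie in $C_3$ or $C_4$. They envy nobody, so $C_1\cup C_2$ is unallocated. Between $97$ and $100$ regular agents therefore hold houses in $C_3$, and they lie in strictly earlier layers than all other regular agents. The shortest prefix of layers containing them has at most three further agents. ◁

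**Claim 21.** *Every shape that occurs in $\mathcal I$ has at least three nonzero entries.*

*Proof.* Otherwise there are two nonempty layers, each with at least $97$ agents, and Claim 20 applies. The regular holders of $C_4$ envy all holders of $C_3$. So the former are in the second layer, and the latter are in the first. A special agent in the first layer must hold house $61$. Hence the second layer holds exactly $C_4$, and a special agent in it must hold house $161$. This leaves room for only two special agents. ◁

Now suppose that an identical instance with tier sizes $(m_1,\dots,m_4)$ has optimum $1$. Then every available vector occurs as a shape in $\mathcal I$.

Assume that $m_1\ge34$. Write $260$ tokens in a row, separated by three bars into groups of sizes $m_1,\dots,m_4$. For $d\in\{0,\dots,21\}$, delete tokens $35,\dots,34+d$ and keep the first $200$ remaining tokens. This gives an available vector whose first entry is at least $34$. A bar placed after token $t$ yields a prefix sum in $[97,103]$ only if $t-d\in[97,103]$. The three bars account for at most $21$ of the $22$ values of $d$, and any other value contradicts Claim 20.

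Thus $m_1\le33$. The last three groups then have at least $227$ tokens, so the same argument with the first group left unused gives $m_2\le33$.

By Claim 21, $m_3+m_4\le199$. Hence $m_1+m_2\ge61$ and $m_1,m_2\ge28$. Also $m_3+m_4\ge194$ and $m_3,m_4\le103$, so $m_3,m_4\ge91$. Take an allocation of $\mathcal I$ with the available shape $(m_1,m_2,m_3,m_4-60)$. We locate its regular agents.

- Layer 3 has at least $88$ regular agents, and layers 3 and 4 together have at least $134$ agents. So the regular agents of layer 3 are in $C_3$.
- Layers 2 and 3 have at least $116$ regular agents. So those of layer 2 are in $C_1$ or $C_2$.
- Layers 1 and 2 have at least $58$ regular agents. So those of layer 1 are in $C_1$, and those of layer 2 are in $C_2$.

To avoid envying these agents, a special agent in layer 1 must hold a house numbered at most $33$, and one in layer 2 a house numbered at most $61$. Since the two layers have at least $61$ agents, they hold exactly the houses $1,\dots,61$.

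House $61$ then belongs to a special agent in layer 2. She prefers houses $31$, $32$ and $33$ to her own, so these are held in layer 1, necessarily by special agents. This requires four special agents, a contradiction. ∎

## 7 Conclusion

For rankings with at most $r$ tiers, we found the exact worst-case optima of OHA, EHA and UHA, and showed that identical preferences attain each of them. Several questions remain open.

- Does Proposition 18 extend to three tiers?
- Is there a natural measure, such as the sum of squared envy amounts, for which identical preferences are not the worst case?
- Does Theorem 12 hold for the plain average of the $r_a$, without the floor $rn/m$?
- Does every $r$-tier instance admit a lottery over allocations under which each agent has expected envy at most $T(n,m,r)/n$? The proof of Proposition 3 gives one when $m=n$.
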